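# Limits of order-agnostic product-formula compilation on a line of qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

A product-formula step applies $m$ Pauli rotations to $Q$ qubits. Trenkwalder, Scerri, O'Brien and Dunjko compiled such steps to a line of qubits, leaving the order of the rotations free, and found that reinforcement learning roughly halves the naive gate count on small instances. We ask how much any compiler can gain. For uniformly random Pauli strings with $\log Q\ll m\ll Q$, we prove that the optimal CNOT count is $(2+o(1))mQ$ with high probability, when single-qubit gates are free and the CNOT layout must work for all angles. Term-by-term ladders use $(5/2+o(1))mQ$, so the best possible saving in this regime is asymptotically 20%. The lower bound allows any order of the terms, non-Clifford gates and ancillas. The upper bound comes from a polynomial-time algorithm that keeps the given order and removes the routing overhead by solving linear systems over $\mathbb F_2$. We also give an explicit family of $o(Q)$ fermionic strings on which ladders are asymptotically optimal. For larger, subexponential $m$, we bound the cost of Clifford-based compilation of random strings within explicit constant factors.

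## 1 Introduction

Product formulas simulate a Hamiltonian $\sum_t c_tP_t$ by repeating a step of the form

$$U(\theta)=\prod_{t=1}^m e^{-i\theta_tP_t},\tag{1}$$

where the $P_t$ are Pauli strings [2]. When the strings are long, most gates in the circuit serve only to collect each string onto a qubit where its rotation can be applied. On a line of qubits this cost grows further, because the circuit must also cross the sites on which a string acts trivially.

Trenkwalder et al. [1] formalized this compilation task, with the order in Eq. (1) left free, as *gate set conversion* (GSC). They asked how hard it is and how much an optimal solution gains. They proved a version of it NP-hard. For 4 to 7 qubits on a line, their learning agents found circuits about half as long as the naive ones. These experiments do not say how close to the optimum the agents come.

Most related work is heuristic. Methods include cancellation between ladders [3], parity networks [4], and greedy or look-ahead searches through Clifford frames [5–8]. For the complete set of $k$-body parities on a line, Dreier et al. [9] use two CNOTs per term, and prove a lower bound of $10/9$ for odd $k$. The general lower-bound tools for the line are the cut-rank argument of Kutin, Moulton and Smithline [10] and circuit counting [11]. We know of no earlier result that determines the leading constant for random Pauli rotations on a line.

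We determine this constant for the CNOT count when $\log Q\ll m\ll Q$, where $f\ll g$ means $f=o(g)$. Two ideas are needed.

The first gives the lower bound. At suitable angles, the product (1) can signal $m$ bits from either end of the line to the other. Bounding gates by the communication they allow is a known method [12], and for CNOT-only circuits Ref. [10] counts the two directions separately at each cut. Once single-qubit gates are allowed, however, one CNOT can signal both ways, so counting bits cut by cut gives only $m$ gates per cut. We recover the missing factor of two by showing that a rightward signal and a leftward signal can share at most one gate on their way across the whole line.

The second gives the upper bound. The single-qubit gates in front of a CNOT ladder can be chosen in several ways, and the choice changes the later strings. Refs. [5, 7] exploit this freedom heuristically, and Refs. [13, 14] insert phase gates into fixed CNOT circuits to synthesize Cliffords. We show that along the diagonals of a stack of ladders, a linear system suffices to remove the identity sites of the later strings. With logarithmically many spare unknowns per diagonal, all of these systems are solvable with high probability.

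Sec. 2 fixes the problem and its cost measures. Sec. 3 states the lower bounds and Sec. 4 the algorithm. Sec. 5 combines them and compares the result with ladders, and Sec. 6 discusses what remains open. Complete proofs of Theorems 1–3 are in the appendices.

## 2 Gate set conversion

We use the gate sets of Ref. [1]. The native operators are $Z_j$ and $Z_jZ_{j+1}$. The mapping gates are $H_j$, $S_j$, $\mathrm{CNOT}_{j,j+1}$ and $\mathrm{SWAP}_{j,j+1}$. Signs can be absorbed into the angles, so we identify a Pauli string with a vector $(x,z)\in\mathbb F_2^{2Q}$. Writing $R=HSH$, conjugation acts as

$$S_j:\ z_j\mathrel{+}=x_j,\qquad R_j:\ x_j\mathrel{+}=z_j,\qquad \mathrm{CNOT}_{j-1,j}:\ x_j\mathrel{+}=x_{j-1},\ \ z_{j-1}\mathrel{+}=z_j.\tag{2}$$

**Definition 1 (GSC [1]).** A sequence of mapping gates *resolves* $T=(P_1,\dots,P_m)$ if every non-identity $P_t$ is conjugated to a native operator by some prefix of the sequence.

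In a *random instance*, the $P_t$ are independent and uniform in $\{I,X,Y,Z\}^{\otimes Q}$. "With high probability" means with probability tending to one as $Q\to\infty$. Logarithms are binary.

### 2.1 Cost measures

We use three costs.

- $k(T)$ is the least length of a resolving sequence. This is the objective of Ref. [1].
- $c(T)$ is the least number of CNOTs in a resolving sequence, with each SWAP counted as three.
- $C(T)$ is the least length of a fixed sequence of nearest-neighbour CNOTs with the following property: for every $\theta$, inserting suitable single-qubit gates yields Eq. (1) in some order.

The last cost does not assume that the circuit comes from GSC.

A resolving sequence becomes a circuit for Eq. (1) once we insert the native rotations and append a *tail* that undoes the mapping gates. A native rotation needs at most two CNOTs. The tail can be the reversed sequence. It can also be resynthesized, since every Clifford has a nearest-neighbour circuit of depth $O(Q)$ [13, 14]. Hence

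$$C(T)\le 2c(T)+2m,\qquad C(T)\le c(T)+2m+O(Q^2).\tag{3}$$

### 2.2 Ladders

A ladder first turns every non-identity letter of a string into $Z$, using one gate for $X$ and two for $Y$. It then sweeps from left to right, mapping $Z_{j-1}Z_j$ to $Z_j$ with one CNOT. An identity site is crossed either by a SWAP or by two CNOTs, through $Z_{j-1}\mapsto Z_{j-1}Z_j\mapsto Z_j$. We call these versions the *SWAP ladder* and the *bridged ladder*. We take the SWAP ladder as the naive strategy of Ref. [1].

Each letter fills about a quarter of a random string. To leading order, a bridged ladder therefore has $5Q/4$ CNOTs. A SWAP ladder has $7Q/4$ mapping gates and a CNOT cost of $3Q/2$. Uncomputation doubles these numbers.

## 3 Lower bounds

### 3.1 Arbitrary gates

In a *line circuit*, each site holds one data qubit and any number of ancillas. The ancillas start in an arbitrary joint state, independent of the input, and are discarded at the end. The circuit is a fixed sequence of single-site channels and of two-qubit unitaries between adjacent sites. Sites have no other means of communication.

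A gate between sites has *weight* one if it is a controlled unitary up to single-qubit gates, and weight two otherwise. Thus CNOT and $e^{-i\theta ZZ}$ have weight one, and SWAP has weight two. The weight of a circuit is the sum of these weights. Error means half the diamond-norm distance.

**Theorem 1.** *Let $1\le a\le Q/2$. Suppose the restrictions of $P_1,\dots,P_m$ to the first $a$ qubits are linearly independent over $\mathbb F_2$, and so are their restrictions to the last $a$ qubits. Then every line circuit that implements $\prod_t e^{-i\pi P_t/4}$, in any order and with error below $1/2$, has weight at least*

$$2m(Q-2a+1)-m^2.$$

*In particular, $C(T)$ is at least this number.*

The proof, in Appendix A, replaces gates by classical messages. It then uses max-flow min-cut to find $m$ signal paths in each direction. The term $m^2$ accounts for their crossings.

The theorem needs no randomness, and it yields instances where almost nothing can be gained.

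**Corollary 1.** *For $m\le Q/2$, consider the nested Jordan–Wigner strings $P_t=X_tZ_{t+1}\cdots Z_{Q-t}X_{Q+1-t}$, $t=1,\dots,m$. Then*

$$2mQ-5m^2\le C(T)\le 2mQ-2m^2,$$

*and the upper bound is the cost of separate ladders. For $m=o(Q)$, separate ladders are therefore asymptotically optimal.*

*Proof.* The $x$-parts are independent on the first $m$ qubits and on the last $m$ qubits, so Theorem 1 applies with $a=m$. The ladders cost $2\sum_t(Q+1-2t)=2mQ-2m^2$. ∎

These strings share almost all of their letters when $m=o(Q)$. Shared Jordan–Wigner strings allow large cancellations when long-range gates are available [3]. Here they allow none at leading order.

### 3.2 Many terms

Theorem 1 loses its force once $m$ is comparable to $Q$. For resolving sequences, a counting argument covers the larger values.

**Theorem 2.** *Let $m\to\infty$ and $\log m=o(Q)$. With high probability a random instance satisfies*

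$$c(T)\ge\Big(\frac{2}{\log 36}-o(1)\Big)mQ,\qquad k(T)\ge\Big(\frac{2}{\log 12}-o(1)\Big)mQ.$$

The two constants exceed $0.386$ and $0.557$. The proof, in Appendix B, counts circuits up to commutation, in the spirit of Ref. [11].

## 4 Ladder filling

A ladder costs $Q-1$ CNOTs if its string has no identity site. We now arrange for every string to have this property when its turn comes, apart from a short margin at the right end.

**Theorem 3.** *Let $1\le h<Q$. On a random instance, Algorithm 1 runs in polynomial time and succeeds with probability at least $1-mQ\,2^{-h-1}$ over the instance and its own choices. When it succeeds, its output makes $P_1,\dots,P_m$ native in this order, contains no SWAP, and contains at most*

$$(m+h)(Q-1)+4hm$$

*CNOTs.*

The circuit is an array of *cells* $(t,j)$, with rows $t=1-h,\dots,m$ and positions $j=1,\dots,Q$. Each cell carries two bits $\alpha,\beta$, called its *labels*. It applies $S_j^{\beta}$, then $R_j^{\alpha}$, and then $\mathrm{CNOT}_{j-1,j}$ if $j\ge2$. Cells are executed row by row, from left to right, so each row is a CNOT ladder with basis changes.

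A cell is *active* if $t\ge1$ and $j\le Q-h$. All other cells are *passive* and have $\alpha=0$. An active cell $(t,j)$ is *matched* if $P_t$, conjugated by all preceding cells, enters it with

$$(x_j,z_j)=(\alpha,\,1+\alpha\beta).\tag{4}$$

By Eq. (2), this says exactly that the single-qubit gates of the cell turn that letter into $Z$.

The labels are chosen in a different order from the one in which the cells are executed. *Diagonal* $d$ consists of the cells with $t+j=d$.

> **Algorithm 1: Ladder filling**
>
> **Input** Strings $P_1,\dots,P_m$ and an integer $h$.
>
> **Output** A resolving sequence, or FAIL.
>
> **Procedure** For each diagonal $d$, in increasing order:
>
> 1. For each $t$, let $(\xi^t,\zeta^t)\in\mathbb F_2^{2Q}$ be the image of $P_t$ under the cells on earlier diagonals.
> 2. Let $J$ be the largest position on the diagonal. Write $\beta_i$ for the unknown label $\beta$ of the cell at position $i$. For each active cell $(t,j)$ on the diagonal, form the equation
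> $$\sum_{i=j}^{J}\big(\zeta^t_i+\beta_i\,\xi^t_i\big)=1.\tag{5}$$
> 3. If the coefficient matrix does not have full row rank, return FAIL. Otherwise choose a uniformly random solution. (If there are no equations, every assignment is a solution.)
> 4. Set $\alpha=\xi^t_j$ in each active cell $(t,j)$ on the diagonal.
>
> Output the cells row by row. Directly after each cell $(t,Q-h)$ with $t\ge1$, insert a bridged ladder for the current image of $P_t$, followed by the inverse of that ladder.

Appendix C shows that Eq. (5) makes every active cell matched. It also shows that the matrices are likely to have full rank, although they depend on earlier choices made from the same strings.

## 5 Results

### 5.1 Optimal CNOT count

**Theorem 4.** *Let $T$ be a random instance with $m\gg\log Q$. The following hold with high probability.*

*(a) If $m\ll Q$, then $c(T)=(1+o(1))mQ$ and $C(T)=(2+o(1))mQ$. Both values are attained in polynomial time without reordering the terms.*

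*(b) If $\log m\ll Q$, then $0.38\,mQ\le c(T)\le(1+o(1))mQ$. If also $m\gg Q$, then $C(T)\le(1+o(1))mQ$.*

*Proof.* Take $h=\lceil2\log(mQ)\rceil$. In both cases $h=o(m)$ and $h=o(Q)$. Theorem 3 then gives $c(T)\le(1+o(1))mQ$ with high probability, and Eq. (3) gives the upper bounds on $C(T)$. Theorem 2 completes (b).

For (a), take $a=\lceil m/2+\log Q\rceil=o(Q)$. The probability that $m$ uniform vectors in $\mathbb F_2^{2a}$ are dependent is at most $2^{m-2a}\le Q^{-2}$. So Theorem 1 applies with high probability and gives $C(T)\ge(2-o(1))mQ$. The first inequality of Eq. (3) then gives $c(T)\ge(1-o(1))mQ$. ∎

### 5.2 Comparison

Table 1 collects the leading constants. The third row follows from Theorem 1, because no two-qubit gate has weight above two. The last row uses the accounting of Ref. [1] before cancellations, in which every mapping gate is counted again in the tail.

| Cost | Range of $m$ | Ladders | Algorithm 1 | Lower bound |
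|---|---|---|---|---|
| $c(T)$ | $\log Q\ll m\ll Q$ | $5/4$ | **1** | **1** |
| $C(T)$ | $\log Q\ll m\ll Q$ | $5/2$ | **2** | **2** |
| Arbitrary two-qubit gates, complete circuit for all angles | $\log Q\ll m\ll Q$ | $2$ | $2$ | $1$ |
| $c(T)$ | $\log Q\ll m\le 2^{o(Q)}$ | $5/4$ | $1$ | $0.38$ |
| $2k(T)$ | $\log Q\ll m\le 2^{o(Q)}$ | $7/2$ | – | $1.11$ |

*Table 1: Coefficients of $mQ$ for random instances. Each row uses the cheaper of the two ladders.*

In the range of Theorem 4(a), the largest possible CNOT saving is one fifth against bridged ladders and one third against SWAP ladders. The freedom to reorder contributes only $o(mQ)$ of it. In the accounting of Ref. [1], and throughout the larger range, no solution falls below 31% of the naive length.

## 6 Discussion

For random strings with $\log Q\ll m\ll Q$, the gain from an optimal solution is now known for the CNOT count, and Gaussian elimination attains it. A learning agent can improve only the lower-order terms there. This remains true if it may reorder the terms, add ancillas or use arbitrary controlled gates.

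The results are asymptotic and do not settle the 4 to 7 qubit instances of Ref. [1]. Theorem 1 applies to circuits that work at angle $\pi/4$, as every GSC solution does. It does not cover circuits tailored to small angles, or architectures with free classical communication between sites.

Three constants remain open: that of $c(T)$ when $m$ is at least of order $Q$, that of $k(T)$, which also charges single-qubit gates, and that of the worst instance. The analysis of Algorithm 1 uses the randomness of the strings. We do not know whether every set of $m$ strings with $\log Q\ll m\ll Q$ can be resolved with $(1+o(1))mQ$ CNOTs.

## A Proof of Theorem 1

Let $A$ and $B$ be the first and last $a$ sites. Let $U$ be the product in the theorem, and number the strings in the order in which they are applied. We write $\langle\cdot,\cdot\rangle$ for the symplectic form, which equals one on anticommuting strings.

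**Claim 1.** *With shared entanglement, one use of the circuit transmits $m$ bits from $A$ to $B$ with success probability above $1/2$. The same holds from $B$ to $A$.*

*Proof.* Conjugation by $e^{-i\pi P/4}$ maps a string $v$ to $v+\langle v,P\rangle P$. So $U$ maps $v$ to $v+\sum_tb_tP_t$, where

$$b_t=\langle v,P_t\rangle+\sum_{s<t}b_s\langle P_s,P_t\rangle .$$

Let $v$ range over the strings supported on $A$. By independence on $A$, the vector $(\langle v,P_t\rangle)_t$ takes all values in $\mathbb F_2^m$. The recursion is invertible, so $b$ also takes all values. The restriction of the image of $v$ to $B$ is $\sum_tb_tP_t|_B$, and by independence on $B$ this determines $b$. Hence there are $2^m$ strings $E_u$ on $A$ whose images $E_u'=UE_uU^\dagger$ have distinct restrictions to $B$.

Now use superdense coding. Start with a maximally entangled state $|\Phi\rangle$ of the $Q$ data qubits and $Q$ reference qubits, with all reference qubits held by the receiver. The sender applies $E_u$. After $U$ the state is

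$$(UE_u\otimes I)|\Phi\rangle=(E_u'\otimes U^{\mathsf T})|\Phi\rangle .$$

The receiver undoes $U^{\mathsf T}$ and measures each qubit of $B$ with its reference in the Bell basis. This reveals $E'_u|_B$, and hence $u$. Replacing $U$ by the circuit lowers the success probability by less than $1/2$. The other direction is symmetric. ∎

Next, replace each gate of weight $\kappa$ by a protocol that uses shared entanglement, single-site operations and $\kappa$ one-bit messages in each direction. A controlled unitary can be implemented exactly with one Bell pair and one bit each way [12]. Any other gate can be implemented by teleporting one qubit across and back, which takes two bits each way.

Form a directed graph with a vertex for each site and time step of the resulting protocol. Join consecutive time steps at one site by an arc of infinite capacity. Represent each message by an arc of capacity one.

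**Claim 2.** *The graph contains $m$ paths from $A$ at the initial time to $B$ at the final time, no two of which share a message. The same holds from $B$ to $A$.*

*Proof.* Let $f$ be the largest number of such paths. By the integral max-flow min-cut theorem, some set of $f$ messages meets every path.

Run the procedure of Claim 1 with $u$ uniform, but discard these $f$ messages and let their recipients use fresh random bits instead. The branches in which all $f$ random bits equal the discarded ones reproduce the original procedure, with every probability multiplied by $2^{-f}$. So the modified procedure succeeds with probability above $2^{-f-1}$.

In the modified procedure, no operation on $A$ lies in the causal past of the receiver's measurement. The operations in that past can therefore be performed before $E_u$ is applied, so the outcome is independent of $u$. The success probability is thus at most $2^{-m}$. It follows that $f+1>m$, that is, $f\ge m$. ∎

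**Claim 3.** *The weight $W$ of the circuit satisfies $W\ge2m(Q-2a+1)-m^2$.*

*Proof.* Fix the $m$ rightward and $m$ leftward paths of Claim 2. Each crosses every edge $(j,j+1)$ with $a\le j\le Q-a$. On each of these $Q-2a+1$ edges, let the path *mark* the gate whose message it uses for its first crossing.

The gates marked by a rightward path occur later in the circuit as $j$ increases. Those marked by a leftward path occur earlier as $j$ increases. So a rightward path and a leftward path mark at most one common gate.

Suppose gate $g$, of weight $\kappa_g$, is marked by $r_g$ rightward and $l_g$ leftward paths. We have just shown that $\sum_gr_gl_g\le m^2$. Paths in the same direction share no message, so $r_g,l_g\le\kappa_g$. This gives

$$r_g+l_g\le\kappa_g+r_gl_g .$$

Indeed, the inequality is immediate if $r_gl_g=0$, and otherwise $r_g+l_g\le1+r_gl_g$. Summing over all gates gives $2m(Q-2a+1)\le W+m^2$. ∎

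This proves the bound on the weight. A layout counted by $C(T)$ works in particular when every $\theta_t=\pi/4$, and its weight is its number of CNOTs. This proves Theorem 1.

## B Proof of Theorem 2

Consider words over an alphabet with $n_1$ Clifford gates on each site and $n_2$ on each edge, and put $\gamma=2n_1+4n_2$. Call two words *equivalent* if they differ by exchanges of consecutive gates on disjoint qubits.

**Claim 4.** *There are at most $2^Q\gamma^K$ equivalence classes of words of length $K$.*

*Proof.* Whenever a gate lies entirely to the left of its predecessor, exchange the two. The sequence of leftmost qubits decreases lexicographically, so this process ends.

In the final word, let gate $i$ act on qubits $l_i,\dots,l_i+w_i$, where $w_i\in\{0,1\}$, and put $l_0=1$. Then $\delta_i=l_i+w_i-l_{i-1}\ge0$. The word is determined by the $\delta_i$ and the gate types.

Give each pair of an offset $\delta\ge0$ and a gate type the mass $2^{w-\delta}$. These masses sum to $\gamma$, so sequences of $K$ pairs, with multiplied masses, have total mass $\gamma^K$. Each final word has mass $2^{l_0-l_K}\ge2^{-Q}$. ∎

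**Claim 5.** *Fix a class of words of length $K$. At most $(3Q+6K+1)^2$ strings are mapped, by some prefix of some word in the class, to a string supported on at most two qubits.*

*Proof.* The gates cut the wires into at most $Q+2K$ segments. Place $X$, $Y$ or $Z$ on a segment and propagate it back to the input. The result depends neither on the time chosen within the segment nor on the word chosen within the class. Each string in the claim is a product of at most two of these $3(Q+2K)$ or fewer strings. ∎

Call a word *good* if each $P_t$ is mapped by some prefix to a string supported on at most two qubits. By the two claims, a good word of length at most $K$ exists with probability at most

$$2^{Q+1}\gamma^K\big((3Q+6K+1)^2\,4^{-Q}\big)^m .$$

Fix $\varepsilon\in(0,2)$ and take $K=\lfloor(2-\varepsilon)mQ/\log\gamma\rfloor$. The logarithm of this bound is at most $Q+1-\varepsilon mQ+O(m\log(mQ))$, which tends to $-\infty$.

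For $k(T)$, every resolving sequence is a good word with $n_1=n_2=2$, so $\gamma=12$.

For $c(T)$, expand each SWAP into three CNOTs and move all single-qubit gates to the end. Up to signs, each CNOT becomes one of the nine maps

$$v\mapsto v+\langle v,\sigma\rangle\tau+\langle v,\tau\rangle\sigma,$$

where $\sigma$ and $\tau$ are non-identity Paulis on its two qubits. Every old prefix equals a new prefix followed by single-qubit gates, which do not change supports. So the new word is good, with $n_1=0$, $n_2=9$ and $\gamma=36$. This proves Theorem 2.

## C Proof of Theorem 3

The cells that precede $(t,j)$ and share a qubit with it are among $(t,j-1)$ and the cells $(t',j')$ with $t'<t$ and $|j'-j|\le1$. All of them lie on earlier diagonals, except $(t-1,j+1)$, which lies on the same one.

We may therefore execute the cells diagonal by diagonal, each diagonal from right to left. This changes neither the circuit nor the value of any string entering any cell. The inserted ladders cancel with their inverses, so we ignore them until Claim 7.

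**Claim 6.** *When the algorithm completes a diagonal, all active cells on it are matched.*

*Proof.* Let a string have image $(\xi,\zeta)$ before the diagonal, and execute the cells at positions $J,J-1,\dots$ in turn.

Before the cell at position $j$ acts, qubit $j$ has been touched within this diagonal only as the control of $\mathrm{CNOT}_{j,j+1}$, and not at all if $j=J$. So it enters with $x_j=\xi_j$.

Let $\bar z_j$ be its $z$-coordinate after $S_j^{\beta_j}$. The gate $R_j$ does not change this coordinate. By Eq. (2),

$$\bar z_j=\zeta_j+\bar z_{j+1}+\beta_j\xi_j,\qquad\bar z_{J+1}:=0 .$$

For the string $P_t$ and the active cell $(t,j)$, Eq. (5) thus says that $\bar z_j=1$. Step 4 sets $\alpha=x_j$. Together these give Eq. (4). ∎

**Claim 7.** *If the algorithm succeeds, its output has the properties stated in Theorem 3.*

*Proof.* We show by induction on $j\le Q-h$ that, after cell $(t,j)$, the image of $P_t$ is trivial on qubits $1,\dots,j-1$ and equals $Z$ on qubit $j$. The cell is matched, so its single-qubit gates turn the letter on qubit $j$ into $Z$. For $j\ge2$, its CNOT then maps $Z_{j-1}Z_j$ to $Z_j$.

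After cell $(t,Q-h)$, the image of $P_t$ is therefore a non-identity string on the last $h+1$ qubits. The inserted ladder makes it native with at most $2h$ CNOTs, and its inverse costs the same. The $m+h$ rows have $Q-1$ CNOTs each. ∎

The algorithm performs one Gaussian elimination of size at most $Q$ on each of $m+h+Q-1$ diagonals, so it runs in polynomial time. It remains to bound the probability of failure.

Fix a diagonal $d$ with $r\ge1$ active cells. Its first cell is in row $\max(1-h,\,d-Q)$, and its first active cell is in row $\max(1,\,d-Q+h)$. So it consists of exactly $h$ passive cells followed by the $r$ active ones.

Let the earlier diagonals contain $p$ passive and $q$ active cells. They have $2^p4^q$ possible labellings. For a fixed labelling $\lambda$, define two events that depend only on the random instance:

- $M_\lambda$: all $q$ earlier active cells are matched under $\lambda$.
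- $F_\lambda$: the matrix of Eq. (5) on diagonal $d$, computed using $\lambda$, lacks full row rank.

**Claim 8.** *For every fixed $\lambda$, $\ \Pr[M_\lambda\cap F_\lambda]\le4^{-q}\,r\,2^{-h-1}$.*

*Proof.* Let $V_t$ be the circuit formed by the cells that lie both in rows before $t$ and on diagonals before $d$. This set contains every cell that precedes and shares a qubit with one of its members, so it can be executed first. Since $\lambda$ is fixed, $V_t$ is a fixed invertible linear map. The images $v_t=V_t(P_t)$ are therefore independent and uniform.

Suppose first that $i<d-t$. The cells that touch qubit $i$ before $(t,i)$ are $(t',i)$ and $(t',i+1)$ with $t'<t$. They all belong to $V_t$. So $P_t$ enters $(t,i)$ with the value of $v_t$ on qubit $i$. By Eq. (4), each earlier active cell in row $t$ thus prescribes the value of $v_t$ on its own qubit $i<d-t$. Hence $\Pr[M_\lambda]=4^{-q}$.

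Suppose now that $i\ge d-t$. A cell on an earlier diagonal that is not in $V_t$ lies in a row $t'\ge t$. Its position is at most $d-t-1$, so it does not touch qubit $i$. Hence $\xi^t_i$ is the $x$-coordinate of $v_t$ on qubit $i$.

The coefficients of Eq. (5) are the $\xi_i^t$ with $d-t\le i\le J$. They are therefore independent uniform bits, and they are independent of $M_\lambda$.

Order the equations by increasing $t$ and the unknowns from right to left. The $s$-th row of the matrix is uniform on the first $h+s$ coordinates. It lies in the span of the previous $s-1$ rows with probability at most $2^{s-1}/2^{h+s}=2^{-h-1}$. A union bound over the $r$ rows proves the claim. ∎

**Claim 9.** *The algorithm fails with probability at most $mQ\,2^{-h-1}$.*

*Proof.* By Claim 6, the algorithm can reach diagonal $d$ with labelling $\lambda$ only if $M_\lambda$ holds.

On each completed diagonal the system had full row rank, with one unknown per cell and one equation per active cell. The dimension of its solution space was thus the number of passive cells on that diagonal. So, for any given instance, the algorithm produces $\lambda$ with probability at most $2^{-p}$.

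The probability of failing on diagonal $d$ is therefore at most

$$\sum_\lambda2^{-p}\Pr[M_\lambda\cap F_\lambda]\ \le\ 2^p4^q\cdot2^{-p}\cdot4^{-q}\,r\,2^{-h-1}\ =\ r\,2^{-h-1}.$$

Diagonals without active cells cannot fail, and there are $m(Q-h)$ active cells in total. Summing over the diagonals proves the claim. ∎

Claims 7 and 9 prove Theorem 3.
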